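# Wigner–Smith matrix of weakly disordered anisotropic wires: a sharp lower bound on fluctuations and a converse to the matrix Dufresne identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Wigner–Smith matrix $Q$ of a wire with $N$ channels of equal wave vector and a white noise potential with arbitrary correlations between channels. We work within the weak disorder equations of Grabsch and Texier. For a semi-infinite wire whose mean free path does not depend on the channel state, we prove that the relative variance of $\operatorname{tr}Q^{-2}$ is at least $4/d$, where $d\le N^2$ is the dimension of the Jordan algebra generated by the disorder. The constant $4$ is optimal. Under the same assumption on the mean free path, we find optimal two-sided bounds for the moments of $Q^{-1}$ at infinite length, and for $\langle\operatorname{tr}Q^2\rangle$ at every length. The lower bounds are approached by wires whose potential is built from anticommuting matrices. Finally, with no assumption on the mean free path, we prove in the orthogonal and unitary classes that the inverse delay times obey a Laguerre law only if the disorder is isotropic.

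## 1. Introduction

A wave reflected by a random medium returns after a random delay. If $\mathcal S$ is the scattering matrix at energy $\varepsilon$, the proper delay times are the eigenvalues of the Wigner–Smith matrix $\mathcal Q=-i\mathcal S^\dagger\partial_\varepsilon\mathcal S$ [1] (see [2] for a review). Their law is known in a few highly symmetric situations. For a chaotic cavity, their inverses form a Laguerre ensemble [3]. For a weakly disordered wire with one channel, the delay is an exponential functional of Brownian motion [4]. For a semi-infinite wire with $N$ isotropically coupled channels, Beenakker and Brouwer [5] found that the inverse delay times have the density

$$
P(\gamma_1,\dots,\gamma_N)\propto\prod_{a<b}|\gamma_a-\gamma_b|^\beta\prod_a\gamma_a^{\nu}\,e^{-c\gamma_a},\qquad \gamma_a>0, \tag{1}
$$

with $\nu=0$. Here $\beta$ is the Dyson index.

Grabsch and Texier [6] derived weak disorder equations for $(\mathcal S,\mathcal Q)$ that allow any correlations between channels. For isotropic disorder they solved them by an exponential functional of a matrix Brownian motion. They deduced (1) from a matrix Dufresne identity extending that of Rider and Valkó [7], and computed the second moments at finite length. They ended by asking whether isotropy can be relaxed.

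The isotropic theory has since advanced. The eigenvalue dynamics has been mapped onto fermions in a Morse potential [8], and the Dufresne identity has been extended to Euclidean Jordan algebras [9]. The stationary admittance distribution [10] and the Lyapunov spectrum of the unitary class [11] have been obtained at any disorder strength. Anisotropic wires have long been studied for their transport properties [12], but their delay times do not in general obey a closed equation.

The purpose of this article is to bound what anisotropy can do to the delay times, over all covariances at once, and to find the wires that saturate the bounds.

### 1.1 The model

Consider $-\mathbf 1\,\partial_x^2+V(x)$ on the half-line, with a Dirichlet condition at $0$, at energy $k^2$. On $[0,L]$ the potential is a centred Hermitian Gaussian white noise, and it vanishes elsewhere. Any such noise can be written

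$$
V(x)=2k\sum_\alpha A_\alpha\,\eta_\alpha(x),
$$

with finitely many Hermitian $N\times N$ matrices $A_\alpha$ and independent normalised real white noises $\eta_\alpha$.

Put $S=e^{-2ikL}\mathcal S$, $Q=k\mathcal Q$ and $\Gamma=Q^{-1}$. The averaged equations of [6, Section 4], with the length as time, are the Stratonovich equations

$$
\begin{aligned}
\mathrm dS&=-i\left(\mathrm d\zeta^\dagger+S\,\mathrm d\zeta\,S+S\,\mathrm dB+\mathrm dB\,S\right), & S(0)&=-\mathbf 1,\\
\mathrm dQ&=\mathbf 1\,\mathrm dx-iQ\,(\mathrm dB+\mathrm d\zeta\,S)+i\,(\mathrm dB+S^\dagger\mathrm d\zeta^\dagger)\,Q, & Q(0)&=0 .
\end{aligned} \tag{2}
$$

Here $B=\sum A_\alpha B_\alpha$ and $\zeta=\sum A_\alpha(B'_\alpha+iB''_\alpha)/\sqrt2$, where the $B_\alpha,B'_\alpha,B''_\alpha$ are independent standard Brownian motions. **All results below concern the system (2).** The averaging that leads to it is not re-examined.

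We use two characteristics of the disorder. The first is the matrix of scattering rates

$$
M=\sum_\alpha A_\alpha^2 .
$$

If $M>0$, then $(S,Q)$ has a limit law as $L\to\infty$ (Lemma 1), which defines the semi-infinite wire. We call the wire *balanced* if $M=\mathbf 1$. This means that every superposition of channels has the same mean free path $\ell_e$, and that the unit of length is $2\ell_e$.

The second is the Jordan algebra $J$ generated by the disorder: the smallest real vector space containing the $A_\alpha$ and closed under anticommutators. We set $d=\dim J$. Let $J_1$ denote the real symmetric matrices and $J_2$ the Hermitian matrices. Then

$$
\dim J_\beta=N\mu,\qquad \mu=1+\tfrac\beta2(N-1).
$$

We say that the disorder is *isotropic on $J$* if, for some $c>0$,

$$
\sum_\alpha(\operatorname{tr}A_\alpha H)^2=c^{-1}\operatorname{tr}H^2\qquad\text{for all }H\in J. \tag{3}
$$

The isotropic model of [6] is the case $J=J_\beta$.

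### 1.2 Statement of the main results

The first result says that no choice of balanced correlations can suppress the mesoscopic fluctuations.

**Theorem 1.** *Every balanced semi-infinite wire satisfies $\langle\operatorname{tr}\Gamma\rangle=N$, $\langle\operatorname{tr}\Gamma^2\rangle=2N$, and*

$$
\boxed{\ \operatorname{Var}\big(\operatorname{tr}\Gamma^2\big)\ \ge\ \frac{16N^2}{d}+\operatorname{Var}\big(\operatorname{tr}(\Gamma-2)^2\big).\ } \tag{4}
$$

*Equality holds if and only if the disorder is isotropic on $J$. In the consequence $\operatorname{Var}(\operatorname{tr}\Gamma^2)\ge16N^2/d$, the constant $16$ cannot be increased.*

Since $d\le N^2$, every such wire has $\operatorname{Var}(\operatorname{tr}\Gamma^2)\ge16$. For comparison, the isotropic wire with $\beta=2$ has variance $18+2/N^2$.

The second result does not assume that the wire is balanced.

**Theorem 2.** *Let $\beta\in\{1,2\}$ and suppose all $A_\alpha$ belong to $J_\beta$. The eigenvalues of $\Gamma$ converge in law, as $L\to\infty$, to (1) for some $\nu>-1$ and $c>0$ if and only if $J=J_\beta$ and the disorder is isotropic. In that case $\nu=0$.*

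The laws (1) are exactly those that the matrix Dufresne identity of [6, 7] produces when the drift and the scale vary. So no anisotropic wire of the class is described by that functional, even after these parameters are adjusted.

The third result gives the range of the averages.

**Theorem 3.** *Consider a balanced wire.*

*(a) Let $\varphi\in C^3[0,\infty)$ satisfy $\varphi'''\ge0$, with $\varphi$ and $\varphi'$ of polynomial growth. For $L=\infty$,*

$$
\frac{\varphi(0)+\varphi(2)}2\ \le\ \frac1N\langle\operatorname{tr}\varphi(\Gamma)\rangle\ \le\ \int_0^\infty\varphi(\gamma)e^{-\gamma}\,\mathrm d\gamma . \tag{5}
$$

*In particular $2^{n-1}\le N^{-1}\langle\operatorname{tr}\Gamma^n\rangle\le n!$ for every integer $n\ge1$.*

*(b) For every finite $L$,*

$$
2L^2-L+\frac{1-e^{-2L}}2\ \le\ \frac1N\langle\operatorname{tr}Q^2\rangle\ \le\ \frac{e^{2L}-1-2L}2 . \tag{6}
$$

*The bounds in (5) and (6) are the infimum and the maximum over all $N$ and all balanced wires. This remains true for real disorder.*

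Thick isotropic wires lie between the two extremes. Their eigenvalue density is the Marchenko–Pastur law, whose third moment is $5$, while the range in (a) runs from $4$ to $6$. For the quantity in (b), the formula of [6] gives $L^2+\frac23L^3$ as $N\to\infty$, while the lower bound grows only like $L^2$.

The main tool is the relation between Fisher information and phase space contraction, due in general form to Bedrossian, Blumenthal and Punshon-Smith [13, Proposition 1.4]. We prove the two cases that we need. We combine it with a Cramér–Rao inequality, in the spirit of thermodynamic uncertainty relations [14]; such relations were derived for a Langevin description of diffusive light in [15]. What is specific to the present problem is that the contraction rate can be computed for every covariance, although the stationary law is unknown.

### 1.3 Outline

Section 2 computes the generator of (2), and Section 3 identifies a volume preserved by the noise. Section 4 proves inequality (4). Section 5 constructs the extremal wires. Theorems 2 and 3 are proved in Sections 6 and 7. The existence of the limit law is proved in the Appendix.

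## 2. The generator for an arbitrary covariance

### 2.1 Transfer matrices

A matrix $T\in U(N,N)$ acts on pairs $(S,\Gamma)$, with $S$ unitary and $\Gamma>0$, by

$$
\begin{pmatrix}\Phi_-\\ \Phi_+\end{pmatrix}=T\begin{pmatrix}\mathbf 1\\ S\end{pmatrix},\qquad S_T=\Phi_+\Phi_-^{-1},\qquad \Gamma_T=\Phi_-\Gamma\,\Phi_-^\dagger . \tag{7}
$$

The matrix $\Phi_-$ is invertible because $\Phi_-^\dagger\Phi_-=\Phi_+^\dagger\Phi_+$. For two unitary matrices $S$ and $S'$, conservation of the indefinite form gives

$$
\Phi_-'^{\,\dagger}\big(\mathbf 1-S_T'^{\,\dagger}S_T\big)\Phi_-=\mathbf 1-S'^{\,\dagger}S. \tag{8}
$$

For fixed matrices $B=B^\dagger$ and $\zeta$, the element

$$
t(B,\zeta)=i\begin{pmatrix}B&\zeta\\-\zeta^\dagger&-B\end{pmatrix}
$$

of the Lie algebra induces the vector field

$$
XS=-i(\zeta^\dagger+S\zeta S+SB+BS),\qquad X\Gamma=K\Gamma+\Gamma K^\dagger,\qquad K=i(B+\zeta S). \tag{9}
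$$

Comparing with (2), the generator of $(S,\Gamma)$ is

$$
\mathcal L=\mathcal L_0+D,\qquad \mathcal L_0=\sum_jX_j^2,\qquad DS=0,\quad D\Gamma=-\Gamma^2 .
$$

There are three fields $X_j$ for each $\alpha$, given by $(B,\zeta)=(A_\alpha/\sqrt2,0)$, $(0,A_\alpha/2)$ and $(0,iA_\alpha/2)$.

The corresponding matrices $t$ are real multiples of $i\sigma_z\otimes A_\alpha$, $\sigma_y\otimes A_\alpha$ and $\sigma_x\otimes A_\alpha$. For distinct Pauli matrices, $[\sigma\otimes A,\sigma'\otimes A']=\sigma\sigma'\otimes\{A,A'\}$. Hence the Lie algebra $\mathfrak g$ that they generate satisfies

$$
t(B,\zeta)\in\mathfrak g\qquad\text{for all }B\in J,\ \zeta\in J_{\mathbb C}:=J+iJ. \tag{10}
$$

If $M>0$, then $\mathbf 1\in J$, since $\mathbf 1$ is a polynomial in $M$ without constant term.

### 2.2 Linear statistics

For each field put $W=K+K^\dagger$. The fields with $\zeta=0$ have $W=0$ and do not move the eigenvalues $\gamma_a$ of $\Gamma$.

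For a field with $B=0$, write $K=(W+iY)/2$ with $Y$ Hermitian. Then (9) gives

$$
XS=-iSY,\qquad X\Gamma=\tfrac12\{W,\Gamma\}+\tfrac i2[Y,\Gamma],\qquad XW=Y^2+\tfrac i2[Y,W]. \tag{11}
$$

Replacing $\zeta$ by $i\zeta$ changes $(W,Y)$ into $(-Y,W)$. Moreover $W^2+Y^2=2(KK^\dagger+K^\dagger K)$. Summing over the fields, we obtain for Hermitian $H$

$$
\sum_jW_j^2=\tfrac12(M+S^\dagger MS),\qquad \sum_j(\operatorname{tr}W_jH)^2=q(SH),\qquad q(Z):=\sum_\alpha|\operatorname{tr}A_\alpha Z|^2. \tag{12}
$$

In an eigenbasis of $\Gamma$, define

$$
w_{ab}=\sum_j|(W_j)_{ab}|^2 .
$$

This matrix is symmetric with non-negative entries. By (12), it is *doubly stochastic when the wire is balanced*.

Let $\phi\in C^3(0,\infty)$ and $\psi(\gamma)=\gamma\phi'(\gamma)$, so that $X\operatorname{tr}\phi(\Gamma)=\operatorname{tr}\psi(\Gamma)W$. When we apply $X$ again, the two commutators in (11) cancel in the trace:

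$$
X^2\operatorname{tr}\phi(\Gamma)=\sum_{a,b}\psi[\gamma_a,\gamma_b]\,\frac{\gamma_a+\gamma_b}2\,|W_{ab}|^2+\operatorname{tr}\psi(\Gamma)Y^2 .
$$

Here $\psi[x,y]=(\psi(x)-\psi(y))/(x-y)$ and $\psi[x,x]=\psi'(x)$. Over the fields with $B=0$ we have $\sum Y_j^2=\sum W_j^2$. The Leibniz rule for divided differences then yields

$$
\boxed{\ \mathcal L\operatorname{tr}\phi(\Gamma)=\sum_{a,b}w_{ab}\,h[\gamma_a,\gamma_b]-\operatorname{tr}h(\Gamma),\qquad h(\gamma)=\gamma^2\phi'(\gamma).\ } \tag{13}
$$

The first term comes from $\mathcal L_0$ and the second from $D$. We shall often use $f=\ln\det\Gamma$ and $g=\operatorname{tr}\Gamma$, for which

$$
\begin{aligned}
\mathcal Lf&=\operatorname{tr}M-g, & \textstyle\sum_j(X_jf)^2&=q(S),\\
\mathcal Lg&=\operatorname{tr}\big[(M+S^\dagger MS)\Gamma\big]-\operatorname{tr}\Gamma^2, & \textstyle\sum_j(X_jg)^2&=q(S\Gamma).
\end{aligned} \tag{14}
$$

### 2.3 The semi-infinite wire

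**Lemma 1.** *If $M>0$, the process $(S,Q)$ has a unique stationary law on $U(N)\times\{Q>0\}$. It converges to this law from any initial condition with $Q\ge0$. Under this law $\|\Gamma\|$ has moments of all orders, and $\langle\|Q\|^s\rangle<\infty$ for $0<s<1$.*

The proof is in the Appendix. Unless stated otherwise, we assume $M>0$ and take averages in the stationary law.

The function $U=g-f$ has compact sublevel sets and, by Lemma 1, moments of all orders. Call $F$ *tame* if $F$, the $X_jF$ and $\mathcal LF$ are bounded by a polynomial in $U$. For tame $F$, Itô's formula applied to $F$ and $F^2$ gives

$$
\langle\mathcal LF\rangle=0,\qquad \sum_j\langle(X_jF)^2\rangle=-\operatorname{Cov}(F,\mathcal LF). \tag{15}
$$

With (14), this shows that $\langle g\rangle=\operatorname{tr}M$. For a balanced wire it also gives $\langle\operatorname{tr}\Gamma^2\rangle=2\langle g\rangle=2N$. These are the two sum rules in Theorem 1.

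## 3. Phase space and Liouville measure

The geometry in this section is that of symmetric cones [16]. We derive the few facts we need directly.

### 3.1 A central element

Let $(E_i)$ be an orthonormal basis of $J$ for the trace form, and put $\Omega=\sum_iE_i^2\in J$. Then $\operatorname{tr}\Omega=d$. For $J=J_\beta$ one finds $\Omega=\mu\mathbf 1$. Completing the basis shows that $\Omega\le\mu\mathbf 1$ whenever $J\subset J_\beta$.

We claim that $\Omega$ commutes with $J$. For $x,y\in J$, the derivation

$$
z\mapsto[[x,y],z]=\{x,\{y,z\}\}-\{y,\{x,z\}\}
$$

preserves $J$ and is antisymmetric for the trace form. It therefore annihilates $\sum E_i^2$. Taking $y=\Omega$ gives $\operatorname{tr}\big([x,\Omega][x,\Omega]^\dagger\big)=\operatorname{tr}\big(x[[x,\Omega],\Omega]\big)=0$, as claimed.

### 3.2 The matrix $\Gamma$ as a momentum

The space $J_{\mathbb C}$ is closed under adjoints, polynomials and $(x,y)\mapsto xyx$. Let $\Sigma=J_{\mathbb C}\cap U(N)$. A unitary matrix has an anti-Hermitian logarithm and a unitary square root that are polynomials in it. Hence $\Sigma=\exp(iJ)$, and the isometry $x\mapsto S^{1/2}xS^{1/2}$ of $\Sigma$ takes $\mathbf 1$ to $S$.

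It follows that $\Sigma$ is a compact connected manifold of dimension $d$. Its tangent vectors at $S$ are the matrices $iSH$, with $H$ in

$$
J_S=\{H=H^\dagger:\ SH\in J_{\mathbb C}\}=S^{-1/2}JS^{1/2}.
$$

Thus $J_S$ is a unitary conjugate of $J$, with the same element $\Omega$. Define

$$
\mathcal M=\{(S,\Gamma):\ S\in\Sigma,\ \Gamma\in J_S,\ \Gamma>0\}.
$$

We give it the measure $\mathrm dS\,\mathrm d\Gamma$, which is the Riemannian volume on $\Sigma$ times Lebesgue measure on $J_S$.

**Lemma 2.** *The fields $X_j$ and $D$ are tangent to the connected manifold $\mathcal M$. The Lie algebra generated by the $X_j$ spans each tangent space. Moreover*

$$
\operatorname{div}_{\mathcal M}X_j=0,\qquad \operatorname{div}_{\mathcal M}D=-2\operatorname{tr}\Omega\Gamma,\qquad \operatorname{div}_\Sigma X_j=-X_j\operatorname{tr}(\Omega\ln\Gamma). \tag{16}
$$

*Proof.* Take $B\in J$ and $\zeta\in J_{\mathbb C}$. By (9), $XS\in J_{\mathbb C}$, so the flow of $X$ preserves $\Sigma$. Differentiating (8) at $S'=S$ shows that the differential of this flow is

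$$
H\mapsto(\Phi_-^\dagger)^{-1}H\,\Phi_-^{-1}. \tag{17}
$$

By (7), this is also the transformation of $Q$. Since $J_S$ is closed under inverses, $\mathcal M$ is preserved.

The pairing $\operatorname{tr}\Gamma H$ is conserved. The flow on $\mathcal M$ is therefore the cotangent lift of the flow on $\Sigma$, and it preserves the Liouville measure $\mathrm dS\,\mathrm d\Gamma$.

Let $(E_i)$ now be an orthonormal basis of $J_S$. By (17),

$$
\operatorname{div}_\Sigma X=-\sum_i\operatorname{tr}E_i(K^\dagger E_i+E_iK)=-\operatorname{tr}\Omega W=-X\operatorname{tr}(\Omega\ln\Gamma).
$$

The field $D$ is tangent to the fibres, with divergence $-\sum_i\operatorname{tr}E_i\{\Gamma,E_i\}=-2\operatorname{tr}\Omega\Gamma$.

Finally, take $B=0$ and suppose that $X$ vanishes at a point. Then (11) gives $Y=0$ and $\{W,\Gamma\}=0$, so $W=0$ and $\zeta=0$. The fields with $\zeta\in J_{\mathbb C}$ thus span a space of real dimension $2d=\dim\mathcal M$. By (10), they belong to the Lie algebra generated by the $X_j$. ∎

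The set $\mathcal M$ is closed and invariant, so it carries the stationary law. The eigenspaces of $\Omega$ reduce $A_\alpha$, $S$ and $\Gamma$. Applying (14) in each of them gives

$$
\mathcal L_0\operatorname{tr}(\Omega\ln\Gamma)=\operatorname{tr}\Omega M=\langle\operatorname{tr}\Omega\Gamma\rangle. \tag{18}
$$

## 4. Fisher information and the lower bound on fluctuations

### 4.1 Two exact identities

Hörmander's theorem [17] states that a sum of squares of vector fields, plus lower order terms, is hypoelliptic when the Lie algebra of the fields spans the tangent spaces. By Lemma 2, the stationary law therefore has a smooth density $p$ on $\mathcal M$. Likewise the autonomous process $S$ has a smooth stationary density $\bar p$ on $\Sigma$.

Where the densities are positive, define the scores

$$
s_j=X_j\ln p,\qquad \bar s_j=X_j\ln\bar p+\operatorname{div}_\Sigma X_j .
$$

The gradient of a smooth non-negative function vanishes on its zero set. Integration by parts therefore gives, for smooth compactly supported $F$ on $\mathcal M$ and smooth $G$ on $\Sigma$,

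$$
\langle X_jF\rangle=-\langle s_jF\rangle,\qquad \langle X_jG\rangle=-\langle\bar s_jG\rangle. \tag{19}
$$

**Lemma 3.** *We have $\sum_j\langle\bar s_j^2\rangle=\operatorname{tr}\Omega M$ and $\sum_j\langle s_j^2\rangle=2\operatorname{tr}\Omega M$.*

*Proof.* On the compact manifold $\Sigma$,

$$
0=\langle\mathcal L_0\ln(\bar p+\epsilon)\rangle=-\sum_j\int\frac{X_j\bar p}{\bar p+\epsilon}\big(X_j\bar p+\bar p\operatorname{div}_\Sigma X_j\big)\,\mathrm dS .
$$

Let $\epsilon\downarrow0$, using monotone convergence in the first term and dominated convergence in the second. We obtain $\sum_j\langle\bar s_j\,X_j\ln\bar p\rangle=0$. By (19), (16) and (18),

$$
\sum_j\langle\bar s_j^2\rangle=\sum_j\langle\bar s_j\operatorname{div}_\Sigma X_j\rangle=-\sum_j\langle X_j\operatorname{div}_\Sigma X_j\rangle=\operatorname{tr}\Omega M .
$$

On $\mathcal M$ we have $\mathcal L^*p=0$, where $\mathcal L^*=\mathcal L_0-D+2\operatorname{tr}\Omega\Gamma$. Take a smooth function $\kappa$ with values in $[0,1]$ and compact support in $(0,\infty)$. Define $\Theta$ by $\Theta''(t)=\kappa(t)/t$ and $\Theta(0)=\Theta'(0)=0$. Then $0\le\Theta(t)\le C_\kappa t$, and the chain rule gives

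$$
\mathcal L^*\Theta(p)=\kappa(p)\,p\sum_js_j^2-2\operatorname{tr}(\Omega\Gamma)\int_0^p\kappa(t)\,\mathrm dt . \tag{20}
$$

Let $\chi$ be a smooth non-increasing function equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Integrate (20) against the compactly supported function $\chi_r=\chi(U/r)$. The left side is at most $C_\kappa\langle|\mathcal L\chi_r|\rangle$ in modulus, which is $O(1/r)$ because $U$ is tame. Let $r\to\infty$ and then $\kappa\uparrow1$. Monotone convergence gives $\sum_j\langle s_j^2\rangle=2\langle\operatorname{tr}\Omega\Gamma\rangle$, and (18) completes the proof. ∎

Since $s_j$ is square integrable, the same cut-off extends (19) to $F=X_jg$.

### 4.2 The inequalities and their equality cases

**Proposition 4.** *Suppose $M>0$.*

*(i) We have*

$$
\langle q(S\Gamma)\rangle\ \ge\ \frac{\langle\operatorname{tr}\Gamma^2\rangle^2}{2\operatorname{tr}\Omega M}. \tag{21}
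$$

*Equality holds if and only if the disorder is isotropic on $J$. In that case $p\propto e^{-c\operatorname{tr}\Gamma}$, with $c$ as in (3).*

*(ii) We have*

$$
\langle q(S)\rangle\ \ge\ \frac{(\operatorname{tr}M)^2}{\operatorname{tr}\Omega M}. \tag{22}
$$

*If equality holds and $\Omega=\mu\mathbf 1$, then $q(S)=\operatorname{tr}M/\mu$ for every $S\in\Sigma$.*

*Proof.* (i) By (14), (15) and (19),

$$
\langle\operatorname{tr}\Gamma^2\rangle=\langle\mathcal L_0g\rangle=-\sum_j\langle s_j\,X_jg\rangle .
$$

The Cauchy–Schwarz inequality and Lemma 3 give (21).

Equality means that, for some $c>0$, $s_j=-cX_jg$ almost surely for all $j$. Then $X_j(pe^{cg})=0$ on $\{p>0\}$ by continuity, and it also holds on $\{p=0\}$. By Lemma 2, $pe^{cg}$ is constant. Now

$$
e^{cg}\mathcal L^*e^{-cg}=\Big[c^2q(S\Gamma)-c\operatorname{tr}\Gamma^2\Big]+\operatorname{tr}\Big[\big(2\Omega-cM-cS^\dagger MS\big)\Gamma\Big]. \tag{23}
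$$

The two terms have different degrees in $\Gamma$, so each vanishes. At $S=\mathbf 1$, the first gives (3) on an open cone of $J$, hence on all of $J$.

Conversely, (3) implies $M=\Omega/c$ and $q(Z)=\operatorname{tr}(Z^\dagger Z)/c$ on $J_{\mathbb C}$. Then (23) vanishes. For a diffusion with a well-posed martingale problem, a probability measure that annihilates $\mathcal LF$ for all smooth compactly supported $F$ is stationary (Echeverría's theorem [18, Theorem 4.9.17]). By uniqueness, $p\propto e^{-cg}$, and the Cauchy–Schwarz inequality is an equality.

(ii) Similarly $\operatorname{tr}M=\langle\mathcal L_0f\rangle=-\sum_j\langle\bar s_jX_jf\rangle$, because $X_jf=\operatorname{tr}W_j$ depends on $S$ alone. With Lemma 3, this gives (22).

If equality holds and $\Omega=\mu\mathbf 1$, then $\bar s_j=-\mu X_jf=\operatorname{div}_\Sigma X_j$. So $\bar p$ is constant, and its stationarity equation reads

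$$
0=\sum_j\Big[X_j\operatorname{div}_\Sigma X_j+(\operatorname{div}_\Sigma X_j)^2\Big]=-\mu\operatorname{tr}M+\mu^2q(S).\qquad∎
$$

### 4.3 Proof of inequality (4)

For a balanced wire, $\operatorname{tr}\Omega M=d$ and $\langle\operatorname{tr}\Gamma^2\rangle=2N$. By (14) and (15), inequality (21) becomes

$$
\operatorname{Cov}\big(g,\ \operatorname{tr}\Gamma^2-2g\big)\ \ge\ \frac{2N^2}d .
$$

On the other hand,

$$
\operatorname{Var}(\operatorname{tr}\Gamma^2)-\operatorname{Var}(\operatorname{tr}\Gamma^2-4g)=8\operatorname{Cov}\big(g,\ \operatorname{tr}\Gamma^2-2g\big).
$$

This proves (4) together with its equality case.

## 5. Clifford wires

Let $m\ge2$ and $N=2^m$. Put $e_0=\mathbf 1$ and

$$
e_\alpha=\sigma_z^{\otimes(\alpha-1)}\otimes\sigma_x\otimes\mathbf 1_2^{\otimes(m-\alpha)},\qquad 1\le\alpha\le m .
$$

The matrices $e_1,\dots,e_m$ are real symmetric, anticommute, and have square $\mathbf 1$. Define the *Clifford wire* by

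$$
A_\alpha=e_\alpha/\sqrt{m+1},\qquad 0\le\alpha\le m .
$$

It is balanced. Its Jordan algebra is the span of the $e_\alpha$, so $d=m+1$, and (3) holds with $c=d/N$.

Up to conjugation by $S^{1/2}$, we can write $\Gamma=t\mathbf 1+\sum_{\alpha\ge1}y_\alpha e_\alpha$. Its eigenvalues are $\gamma_\pm=t\pm|y|$, each of multiplicity $N/2$. By Proposition 4(i), the density of $(t,y)$ on the cone $t>|y|$ is proportional to $e^{-td}$. Therefore

$$
P(\gamma_+,\gamma_-)\propto(\gamma_+-\gamma_-)^{d-2}\,e^{-d(\gamma_++\gamma_-)/2},\qquad\gamma_+>\gamma_->0. \tag{24}
$$

This is a two-level Laguerre ensemble whose Dyson index $d-2$ can be any positive integer. It is a Wishart law on the Lorentz cone, of the kind that appears in the Dufresne identity of Chhaibi and Defosseux [9]. The point here is that a wire realises it, and that this wire is extremal as $d\to\infty$.

By (24), $\gamma_-$ is exponential with mean $1/d$. Also $|y|$ is a Gamma variable of shape $d-1$ and rate $d$. So, in every $L^n$ norm,

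$$
\gamma_-=O(d^{-1}),\qquad\gamma_+=2+O(d^{-1/2}). \tag{25}
$$

It follows that $\operatorname{tr}(\Gamma-2)^2=N\big(2+O(1/d)\big)$ in $L^2$, so its variance is $O(N^2/d^2)$. Since (4) is an equality for this wire,

$$
\operatorname{Var}(\operatorname{tr}\Gamma^2)=\frac{16N^2}d\,\big(1+O(1/d)\big).
$$

This completes the proof of Theorem 1. ∎

## 6. Converse to the matrix Dufresne identity

We prove Theorem 2. Isotropy on $J_\beta$ gives (1) with $\nu=0$, by [5, 6] or by Proposition 4(i).

Conversely, assume that the limit law is (1). If $Mv=0$ with $v\ne0$, then every $A_\alpha v=0$ and $\Gamma(L)v=v/L$. This is incompatible with (1), so $M>0$. For $N=1$ the disorder is then automatically isotropic, so let $N\ge2$. We show that equality holds first in (22) and then in (21).

**Step 1: the parameters.** Lemma 1 gives $\langle\sum_a\gamma_a^{-s}\rangle<\infty$ for all $0<s<1$. This forces $\nu\ge0$.

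Under (1), $g$ is a Gamma variable of shape $N(\mu+\nu)$ and rate $c$, independent of the ratios $\gamma_a/g$. Hence

$$
\operatorname{Cov}(f,g)=N\operatorname{Cov}(\ln g,g)=\frac Nc=\frac{\operatorname{tr}M}{\mu+\nu}.
$$

By (14), (15), (22) and $\Omega\le\mu\mathbf 1$, we also have

$$
\operatorname{Cov}(f,g)=\langle q(S)\rangle\ \ge\ \frac{(\operatorname{tr}M)^2}{\operatorname{tr}\Omega M}\ \ge\ \frac{\operatorname{tr}M}\mu .
$$

So $\nu=0$ and both inequalities are equalities. Since $M>0$, the second equality gives $\Omega=\mu\mathbf 1$. Taking the trace, $d=N\mu$, so $J=J_\beta$. Proposition 4(ii) now shows that $q(S)=N/c$ on all of $\Sigma$.

**Step 2: the weights.** For $H\in J_S$, the curve $Se^{itH}$ lies in $\Sigma$. The coefficient of $t^2$ in $q(Se^{itH})$ must vanish, which gives

$$
\sum_j(\operatorname{tr}W_jH)^2=q(SH)=\lambda(H^2),\qquad \lambda(H):=\operatorname{Re}\sum_\alpha\overline{\operatorname{tr}A_\alpha S}\ \operatorname{tr}A_\alpha SH. \tag{26}
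$$

The form $\lambda$ is linear and $\lambda(\mathbf 1)=N/c$.

Each $W_j$ belongs to $J_S$, because $SW=i(S\zeta S-\zeta^\dagger)\in J_{\mathbb C}$. Choose an orthonormal basis of $\mathbb C^N$ in which $J_S=J_\beta$ and $\Gamma$ is diagonal. Let $E_{ab}$ be its matrix units, and put $\pi_a=\lambda(E_{aa})$.

Apply (26) to $H=E_{aa}$, to $H=E_{ab}+E_{ba}$, to $H=i(E_{ab}-E_{ba})$ when $\beta=2$, and to $H=\Gamma$. We find

$$
w_{aa}=\pi_a,\qquad w_{ab}=\frac\beta4(\pi_a+\pi_b)\quad(a\ne b),\qquad q(S\Gamma)=\sum_a\pi_a\gamma_a^2. \tag{27}
$$

Write $\pi_a=1/c+\delta_a$. The $\delta_a$ are bounded random variables with $\sum_a\delta_a=0$.

**Step 3: comparison with the isotropic wire.** The isotropic wire with parameter $c$ has the same eigenvalue law, and it satisfies (27) with $\delta_a=0$. Both wires satisfy $\langle\mathcal L\operatorname{tr}\Gamma^2\rangle=0$ and $\langle\mathcal Lg^2\rangle=0$. By (13), these equations read

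$$
\Big\langle\sum_{a,b}w_{ab}(\gamma_a^2+\gamma_a\gamma_b+\gamma_b^2)\Big\rangle=\langle\operatorname{tr}\Gamma^3\rangle,\qquad
\Big\langle g\sum_{a,b}w_{ab}(\gamma_a+\gamma_b)+q(S\Gamma)\Big\rangle=\langle g\operatorname{tr}\Gamma^2\rangle .
$$

Set $x=\langle\sum_a\delta_a\gamma_a^2\rangle$ and $y=\langle g\sum_a\delta_a\gamma_a\rangle$. Subtracting the equations of the two wires gives

$$
(\mu+2-\beta)\,x+\frac\beta2\,y=0,\qquad x+\Big(\mu+1-\frac\beta2\Big)y=0 .
$$

The determinant is at least $\mu^2-1>0$, so $x=0$.

By (27), $\langle q(S\Gamma)\rangle$ is then the same for both wires. So is the right side of (21), since $\operatorname{tr}\Omega M=\mu\langle g\rangle$. The isotropic wire gives equality in (21), hence so does the given wire. By Proposition 4(i), it is isotropic. ∎

## 7. Optimal bounds for the density and the second moment

We prove Theorem 3. The wire is balanced, so $w$ is doubly stochastic.

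### 7.1 Density of the inverse delay times

Let $I=\int_0^\infty\varphi(t)e^{-t}\,\mathrm dt$ and

$$
h(\gamma)=\int_0^\infty\varphi(\gamma+t)e^{-t}\,\mathrm dt-I .
$$

Then $h(0)=0$, $h-h'=\varphi-I$, and $h'$ is convex. A primitive $\phi$ of $h/\gamma^2$ has at most a logarithmic singularity at $0$, so $\operatorname{tr}\phi(\Gamma)$ is tame. Convexity gives $h[x,y]\le(h'(x)+h'(y))/2$. By (13) and (15),

$$
0\le\langle\operatorname{tr}(h'-h)(\Gamma)\rangle=NI-\langle\operatorname{tr}\varphi(\Gamma)\rangle .
$$

This is the upper bound in (5). It is attained by independent channels, $A_\alpha=E_{\alpha\alpha}$, for which Proposition 4(i) gives $p\propto e^{-\operatorname{tr}\Gamma}$ on diagonal matrices.

For the lower bound, let $P$ be the polynomial of degree at most two with $P(0)=\varphi(0)$, $P(2)=\varphi(2)$ and $P'(2)=\varphi'(2)$. For each $\gamma\ge0$ there is $z\ge0$ such that

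$$
\varphi(\gamma)-P(\gamma)=\tfrac16\varphi'''(z)\,\gamma(\gamma-2)^2\ \ge\ 0 .
$$

The two sum rules give $N^{-1}\langle\operatorname{tr}P(\Gamma)\rangle=(P(0)+P(2))/2$, which proves the bound. By (25), Clifford wires approach it as $d\to\infty$.

### 7.2 Second moment at finite length

Averages are now taken at length $L$. All moments of $Q$ are finite, because its equation is linear with bounded coefficients. Let $\tau_a=1/\gamma_a$ and $u(L)=N^{-1}\langle\operatorname{tr}Q^2\rangle$. Formula (13), with $\phi=\gamma^{-1}$ and $\phi=\gamma^{-2}$, gives $\langle\operatorname{tr}Q\rangle=NL$ and

$$
u'=2L+2C,\qquad C=\frac1N\Big\langle\sum_{a,b}w_{ab}\tau_a\tau_b\Big\rangle .
$$

Given the disorder, draw a pair $(a,b)$ with probability $w_{ab}/N$. Each of $\tau_a$ and $\tau_b$ then has mean $L$ and second moment $u$, and $C$ is their mixed moment. The mean square of their difference is non-negative. The mean square of their sum is at least $4L^2$. Hence

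$$
2L^2-u\le C\le u .
$$

Integrating the two differential inequalities from $u(0)=0$ gives (6). Independent channels have $C=u$ and attain the upper bound.

For the Clifford wire, conjugate by $S^{1/2}$ and write $Q=t\mathbf 1+\sum_{\alpha\ge1}y_\alpha e_\alpha$. The $W_j$ lie in $J_S$, so (12) gives $\sum_jW_j\otimes W_j=d^{-1}\sum_{\alpha\ge0}e_\alpha\otimes e_\alpha$. The anticommutation relations then give

$$
C=\frac1N\sum_j\langle\operatorname{tr}W_jQW_jQ\rangle=\Big\langle t^2+\Big(\frac4d-1\Big)|y|^2\Big\rangle=2\langle t^2\rangle-u+\frac4d\langle|y|^2\rangle .
$$

Here $\langle|y|^2\rangle\le u$. Also $t-L$ is a martingale whose quadratic variation grows at the rate $2q(SQ)/N^2$, so

$$
\langle t^2\rangle=L^2+\frac2d\int_0^Lu .
$$

The upper bound in (6) does not depend on $d$. Therefore $C=2L^2-u+O(1/d)$ on bounded intervals, and $u$ converges to the lower bound in (6). ∎

**Remark.** Formula (13) also confirms the moment growth conjectured in [6] for isotropic wires. For these, $w_{aa}=1/\mu$ and $q(SQ)=\operatorname{tr}Q^2/\mu$. With $\kappa_n=n(n-1)/\mu$ we get

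$$
\partial_L\langle\operatorname{tr}Q^n\rangle\ge\kappa_n\langle\operatorname{tr}Q^n\rangle,\qquad
\partial_L\langle(\operatorname{tr}Q)^n\rangle\le nN\langle(\operatorname{tr}Q)^{n-1}\rangle+\kappa_n\langle(\operatorname{tr}Q)^n\rangle .
$$

A product of traces of total degree $n\ge2$ lies between $\operatorname{tr}Q^n$ and $(\operatorname{tr}Q)^n$. By induction on $n$, its mean is of exact order $e^{\kappa_nL}=e^{2n(n-1)L/\xi}$ as $L\to\infty$. Here $\xi=2\mu$ is the localisation length in our units.

## 8. Conclusion

Within the weak disorder equations with a common wave vector, the Laguerre law characterises isotropy in the orthogonal and unitary classes. For balanced wires, the first two moments of the inverse delay times are the same for every covariance. The higher moments range between those of Clifford wires and those of independent channels. The fluctuations obey the lower bound (4), which is saturated exactly by disorder that is isotropic on a Jordan algebra.

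Two questions remain open. The constant in $\operatorname{Var}(\operatorname{tr}\Gamma^2)\ge16N^2/d$ is optimal, but for the infimum of the variance itself over all balanced wires we only know that it lies between $16$ and $18$. We have also not treated channel-dependent wave vectors, for which the source term in (2) is no longer a multiple of the identity.

## Appendix. The limit law: proof of Lemma 1

Let $T(x)$ solve the Stratonovich equation $\mathrm dT=t(\mathrm dB,\mathrm d\zeta)\,T$ with $T(0)=\mathbf 1$. Define $\Phi_-(x)$ from $T(x)$ and $S(0)$ by (7), and put $\Lambda_{x,L}=\Phi_-(x)\Phi_-(L)^{-1}$. Variation of constants in (2) gives

$$
Q(L)=\Lambda_{0,L}^\dagger Q(0)\Lambda_{0,L}+\int_0^L\Lambda_{x,L}^\dagger\Lambda_{x,L}\,\mathrm dx. \tag{A.1}
$$

Both $\|\Lambda_{x,y}\|$ and $\|\Lambda_{x,y}^{-1}\|$ are at most $\|T(y)T(x)^{-1}\|$. Their suprema over $x,y$ in a unit interval therefore have moments of all orders, uniformly in the interval and in $S(0)$.

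**Step 1: contraction.** For a unit vector $v_0$, let $v(x)=\Lambda_{0,x}^\dagger v_0$. The identity $\mathcal L_0\operatorname{tr}Q=0$ is linear in $Q$, so it holds for $Q=vv^\dagger$. Thus $|v|^2$ is a martingale. By (12), its quadratic variation grows at the rate $2\sum_\alpha|v^\dagger A_\alpha Sv|^2$.

Suppose $|v(1)|=1$ almost surely. Then, almost surely at $x=1$,

$$
v^\dagger A_\alpha Sv=0\qquad\text{for all }\alpha. \tag{A.2}
$$

The equation for $T$ has no drift. By the support theorem [19], the support of $T(1)$ is the closure of the connected group $G$ with Lie algebra $\mathfrak g$. So (A.2) holds on the closure of the $G$-orbit of $(S(0),v_0)$, where $v$ is normalised to unit length.

Since $\mathbf 1\in J$, (10) shows that $G$ contains the maps

$$
S\mapsto e^{i\vartheta}S,\qquad S\mapsto(S+\tanh t)(\mathbf 1+S\tanh t)^{-1}.
$$

Use the first to remove $-1$ from the spectrum, and let $t\to\infty$ in the second. By compactness, the orbit closure contains a point $(\mathbf 1,v)$ with $|v|=1$.

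The flow of $t(A_\alpha,0)$ sends this point to $(e^{-2itA_\alpha},e^{itA_\alpha}v)$. So (A.2) gives $v^\dagger A_\alpha e^{-2itA_\alpha}v=0$ for all $t$. Differentiating at $t=0$ gives $A_\alpha v=0$ for every $\alpha$, which contradicts $M>0$.

Fix $0<s<1$. The strict Jensen inequality now gives $\langle|v(1)|^{2s}\rangle<1$ for every $(S(0),v_0)$. By continuity and compactness, the supremum $\theta$ of this quantity is less than $1$. The Markov property then yields, uniformly in $S(0)$,

$$
\langle\|\Lambda_{0,L}\|^{2s}\rangle\le N\theta^{\lfloor L\rfloor}. \tag{A.3}
$$

**Step 2: existence.** Split the integral in (A.1) into unit intervals. On an interval with right end $y$, write $\Lambda_{x,L}=\Lambda_{x,y}\Lambda_{y,L}$ and apply (A.3) conditionally at $y$. Since $t\mapsto t^s$ is subadditive,

$$
\Big\langle\Big\|\int_0^{L-n}\Lambda_{x,L}^\dagger\Lambda_{x,L}\,\mathrm dx\Big\|^s\Big\rangle\le C_s\,\theta^n,\qquad 0\le n\le L. \tag{A.4}
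$$

For $L\ge1$, (A.1) also gives $\|\Gamma(L)\|\le\sup_{L-1\le x\le L}\|\Lambda_{x,L}^{-1}\|^2$. So the laws of $(S,Q)$ for $L\ge1$ are tight in $U(N)\times\{Q>0\}$. Any limit point of their time averages is stationary, and it has the stated moments by Fatou's lemma.

**Step 3: uniqueness and convergence.** Drive two initial conditions by the same noise. By (8) and (A.3),

$$
\|S(L)-S'(L)\|\le2\|\Lambda_{0,L}\|\,\|\Lambda'_{0,L}\|\longrightarrow0\quad\text{in probability}.
$$

For fixed $n$, consider the part of the integral (A.1) over $[L-n,L]$. It is a continuous function of $S(L-n)$ and of the path $T(L-n+\cdot)\,T(L-n)^{-1}$, whose law does not depend on $L$. So the difference between these parts for the two solutions tends to $0$ in probability. The remaining terms are controlled by (A.3) and (A.4).

Letting $L\to\infty$ and then $n\to\infty$, we find that $Q(L)-Q'(L)\to0$ in probability. Taking one of the two solutions stationary proves convergence and uniqueness. ∎
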